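\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ve}{\varepsilon}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Optimal weak covering of high-dimensional cubes\\ by cubes of more than half the side length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covering of a proportion $1-\gamma$ of the cube $[-1,1]^d$ by translates of $[-r,r]^d$. For fixed $1/2<r<1$ and $0<\gamma<1$, we find the smallest number of translates, over all possible choices of centers, up to a factor $1+o(1)$ as $d\to\infty$. The optimum is asymptotically attained by independent random vertices of the cube $[-(1-r),1-r]^d$. The main step is a non-asymptotic inequality: no array of $n$ binary words of length $d$ shows, on $j$ random coordinates, a fraction of the $2^j$ patterns whose mean exceeds $1-\exp(-n2^{-j})+o(1)$, provided that $j$ and $d-j$ are large. We also solve the problem among regular two-level fractional factorial designs. At any coverage level bounded away from 0 and 1, the best regular design is asymptotically matched by a random design with 20.6\% fewer points. As a corollary, we obtain the constant term in the logarithm of the largest size of a code for the binary erasure channel with fixed average error probability. For $r<1/2$ we give two-sided bounds but do not find the sharp constant.

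\medskip\noindent MSC 2020: 52C17, 62K15, 94A24, 60C05

\noindent{\bf Keywords:} covering $\cdot$ space-filling $\cdot$ fractional factorial design $\cdot$ erasure channel $\cdot$ high dimension
\end{abstract}

\section{Introduction}

This paper is about the best possible way of covering most of a high-dimensional cube by smaller cubes. We first fix the notation and state the problem. We then recall the known bounds and the gap between them, and finish the section with a list of the results.

\subsection{Main notation}

\begin{itemize}
\item ${\cal C}_d=[-1,1]^d$ and ${\cal C}_d(Z,r)=\{Y\in\mathbb{R}^d:\|Y-Z\|_\infty\le r\}$;
\item $\ZZ_n=\{Z_1,\ldots,Z_n\}$: a design, that is, a list of $n$ points of $\mathbb{R}^d$ (repetitions are allowed);
\item $p=2(1-r)$ and $\sigma=\sqrt{dp(1-p)}$, for $1/2\le r<1$;
\item $J$: a binomial r.v. with parameters $d$ and $p$; $\;b_j=\PP\{J=j\}$ and $b^*=\max_j b_j$;
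\item $\lambda_j=n2^{-j}$;
\item $\Phi$ and $\phi$: the standard normal c.d.f. and density; $\;\gamma_E=0.5772\ldots$: Euler's constant.
\end{itemize}

\subsection{Main problem of interest}

The coverage of a design is
\[
F(\ZZ_n,r)=2^{-d}\,{\rm vol}\Big({\cal C}_d\cap\bigcup_{i=1}^n{\cal C}_d(Z_i,r)\Big).
\]
We want to know
\[
F^*_d(n,r)=\max_{\ZZ_n}F(\ZZ_n,r),\qquad n^*_d(r,\gamma)=\min\{n:F^*_d(n,r)\ge1-\gamma\},
\]
and the designs which attain these values.

Zhigljavsky and Noonan \cite{ZN} proposed such $(1-\gamma)$-coverings, by balls and by cubes, as a practical substitute for full coverings in large dimensions. For cubes, they computed the expected coverage when the centers are uniform in $[-\delta,\delta]^d$ and observed that $\delta$ should be smaller than~1; this is their `$\delta$-effect'. For balls, fractional factorial designs on the vertices of $[-\delta,\delta]^d$ gave the best results in their tables. Further evidence in favour of two-level designs can be found in \cite{NZ,PZ}. These works compare particular schemes and leave open how far any of them is from the optimum.

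We concentrate on $r>1/2$. This range contains all the examples with cubes in \cite{ZN}. If $r\le1/2$, then a $(1-\gamma)$-covering needs at least $(1-\gamma)2^d$ cubes.

\subsection{Two known bounds and the gap between them}

For $1/2\le r<1$, define
\begin{equation}\label{eq:Pi}
\Pi_d(n,r)=\sum_{j=0}^d b_j\big(1-e^{-\lambda_j}\big).
\end{equation}
A random construction and a volume argument, both recalled in Section~\ref{sec:red}, give
\begin{equation}\label{eq:gap}
\Pi_d(n,r)\le F_d^*(n,r)\le\sum_{j=0}^d b_j\min\{1,\lambda_j\}.
\end{equation}
Bounds of this kind are standard in information theory, where our problem, once reduced to two-level designs, is called binary erasure quantization \cite{MY}. For general lossy compression, see Kostina and Verd\'u \cite{KV}. Tan \cite{Tan} recently found the logarithm of the optimal codebook size up to $O(1)$ for discrete sources at interior distortion levels. For the binary erasure channel, the same precision was reached by Polyanskiy, Poor and Verd\'u \cite{PPV}.

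The two sides of \eqref{eq:gap} give estimates of $n^*_d(r,\gamma)$ which differ by a factor of about 1.5, however large $d$ is. The upper bound describes cubes which avoid all unnecessary overlap, while the lower bound describes cubes which overlap at random. We show that the lower bound is the true answer.

The corresponding question for caps on a sphere is discussed in \cite{HT}. In Gaussian settings, comparison with independent events is provided by the inequalities of \v{S}id\'ak \cite{Sidak} and Mulgund \cite{Mul}. These do not apply here, and our proof is combinatorial. It cannot be insensitive to the number of levels, since the analogous statement is false for four levels (Section~\ref{sec:bound}).

\subsection{Structure of the paper and main results}

Section~\ref{sec:red} reduces the problem to two-level designs. Section~\ref{sec:poi} proves the main inequality, which is applied to covering in Section~\ref{sec:cov}. Section~\ref{sec:other} compares other schemes with the optimum, and Section~\ref{sec:rel} treats the erasure channel and the case $r<1/2$. Appendix~A collects standard facts. Appendix~B contains the key lemma.

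The main results are:
\begin{itemize}
\item for all $n$, $d$ and $1/2\le r<1$, some optimal design lies on the vertices of $[-\delta,\delta]^d$ with $\delta=1-r$ (Theorem~\ref{th:two});
\item a Poisson lower bound on the uncovered proportion, valid for every two-level design (Theorem~\ref{th:poi});
\item $F^*_d(n,r)/\Pi_d(n,r)\to1$ uniformly in $r\in[1/2,1)$, whenever $n\to\infty$ and $n/2^d\to0$ (Theorem~\ref{th:F});
\item for fixed $r\in(1/2,1)$ and $\gamma\in(0,1)$, a formula for $n^*_d(r,\gamma)$ with relative error $o(1)$ (Theorem~\ref{th:n}), and a Poisson law for the overlaps of all asymptotically optimal two-level designs (Theorem~\ref{th:rigid});
\item for fixed $r\in(1/2,1)$ and coverage bounded away from 0 and 1, the best regular fractional factorial designs have asymptotic efficiency $0.7940\ldots$ (Theorem~\ref{th:reg}).
\end{itemize}

\section{Reduction to two-level designs}\label{sec:red}

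Until Section~\ref{sec:small} we assume $1/2\le r<1$. A design is called \emph{two-level} if $Z_i=(1-r)c_i$ with $c_i=(c_{i1},\ldots,c_{id})\in\{-1,1\}^d$ for all $i$.

\subsection{The exact form of the $\delta$-effect}

\begin{theorem}\label{th:two}
Let $1/2\le r<1$. For every $n$-point design there is a two-level $n$-point design whose coverage is at least as large.
\end{theorem}

\begin{proof}
Replacing each coordinate $z_{il}$ of each center by the nearest point of $[-(1-r),1-r]$ can only enlarge the sets ${\cal C}_d\cap{\cal C}_d(Z_i,r)$. After this, every interval $[z_{il}-r,z_{il}+r]$ lies in $[-1,1]$ and contains~0.

Fix $l$ and vary only $z_{1l},\ldots,z_{nl}$. Take a line parallel to the $l$-th axis. The set $I$ of cubes which it meets does not depend on these variables. If $I\ne\emptyset$, the covered part of the line is an interval of length $2r+\max_{i\in I}z_{il}-\min_{i\in I}z_{il}$. Integrating over lines, we see that the coverage is a convex function of $(z_{1l},\ldots,z_{nl})\in[-(1-r),1-r]^n$. Its maximum is therefore attained at a vertex. Apply this for $l=1,\ldots,d$ in turn.
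\end{proof}

\subsection{The main quantity of interest}

Take a two-level design and let $X=(x_1,\ldots,x_d)$ be uniform on ${\cal C}_d$. Call the coordinate $l$ \emph{active} if $|x_l|>2r-1$; this has probability $p$. The sides of the small cubes are $[-1,2r-1]$ and $[1-2r,1]$. Hence $X\in{\cal C}_d(Z_i,r)$ if and only if $c_{il}={\rm sign}\,x_l$ for every active $l$.

The number of active coordinates has the law of $J$. Given that it equals $j$, the active coordinates form a uniform random $j$-subset and their signs are independent and uniform. Let $N_j$ be the number of indices $i$ for which $c_i$ matches these $j$ signs. Then $\EE N_j=\lambda_j$ and
\begin{equation}\label{eq:F}
F(\ZZ_n,r)=\sum_{j=0}^d b_j\,\PP\{N_j>0\}.
\end{equation}
Together with Theorem~\ref{th:two}, this gives the upper bound in \eqref{eq:gap}.

\subsection{The main covering scheme}

{\bf Scheme A.} {\it $Z_1,\ldots,Z_n$ are independent and uniform on $\{-(1-r),1-r\}^d$.}

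\medskip
For this scheme, the expected value of $\PP\{N_j=0\}$ is $(1-2^{-j})^n\le e^{-\lambda_j}$. So the expected coverage is at least $\Pi_d(n,r)$, which is the lower bound in \eqref{eq:gap}.

The coverage is also concentrated. Changing one point changes $\PP\{N_j=0\}$ by at most $2^{-j}$, so its variance is at most $n4^{-j}=\lambda_j^2/n$ by the Efron--Stein inequality. The variance is also at most $e^{-\lambda_j}$. For $n\ge3$, the standard deviation of $F(\ZZ_n,r)$ is therefore at most $(\ln n)/\sqrt n$.

\section{A Poisson bound for arbitrary two-level designs}\label{sec:poi}

In this section the words $c_1,\ldots,c_n\in\{-1,1\}^d$ are arbitrary and non-random.

\subsection{Revealing one coordinate at a time}

Put the $d$ coordinates in a uniform random order and give them independent uniform signs. At step $l$ we reveal the $l$-th coordinate in this order and its sign. Let $B_l$ be the set of indices $i$ such that $c_i$ matches the first $l$ signs. Then $|B_l|$ has the law of $N_l$, and we write $N_l=|B_l|$.

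For a non-empty set $I$ of indices, let $a(I)$ be the number of coordinates on which all the words $c_i$, $i\in I$, agree. For $l<d$ put
\begin{equation}\label{eq:pi}
\pi_l(I)=\frac{a(I)-l}{2(d-l)},\qquad \pi_l(\emptyset)=1.
\end{equation}
If $I\subseteq B_l$, then the $l$ revealed coordinates are among those on which the words agree. So, given the first $l$ steps, $\pi_l(I)$ is the probability that $I\subseteq B_{l+1}$.

Fix $\theta\in(0,1]$. Mark each index with probability $\theta$, independently of everything else, and let $\tilde B_l$ be the set of marked indices in $B_l$. Define
\[
G_l(\theta)=\EE(1-\theta)^{N_l}=\PP\{\tilde B_l=\emptyset\}.
\]

\subsection{A reflection identity}

Reversing the sign revealed at step $l+1$ exchanges $\tilde B_{l+1}$ with $\tilde B_l\setminus\tilde B_{l+1}$. Hence the probability that this step removes all of $\tilde B_l$ equals the probability that it removes none of it:
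\[
G_{l+1}(\theta)=\PP\{\tilde B_{l+1}=\tilde B_l\}=\EE\,\pi_l(\tilde B_l).
\]
Since $\EE\,2^{-|\tilde B_l|}=G_l(\theta/2)$, we obtain
\begin{equation}\label{eq:refl}
G_{l+1}(\theta)-G_l(\theta/2)=\EE\big[\pi_l(\tilde B_l)-2^{-|\tilde B_l|}\big].
\end{equation}

For an individual set $I$, the value $\pi_l(I)$ may be much smaller than $2^{-|I|}$. However, such a set is unlikely to have survived the preceding $T$ steps when $T$ is large. Lemma~\ref{lem:key}(a) of Appendix~B makes this precise. Combined with \eqref{eq:refl}, it gives
\begin{equation}\label{eq:step}
G_{l+1}(\theta)\ge G_l(\theta/2)-\theta\lambda_l\Big(\frac1{2T}+\frac T{4(d-l)}\Big),\qquad 1\le T\le l\le d-1.
\end{equation}

\subsection{The bound}\label{sec:bound}

\begin{theorem}\label{th:poi}
Let $K,T\ge1$ be integers with $K+T\le j\le d$, and let $0<\theta\le1$. For any words $c_1,\ldots,c_n\in\{-1,1\}^d$,
\[
\EE(1-\theta)^{N_j}\ \ge\ e^{-\theta\lambda_j}-\theta\lambda_j\Big(2^{-K}+\frac KT+\frac{KT}{2(d-j+1)}\Big).
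\]
For $\theta=1$ the left-hand side is $\PP\{N_j=0\}$.
\end{theorem}

\begin{proof}
For $t=1,\ldots,K$, apply \eqref{eq:step} with $l=j-t$ and with $\theta2^{1-t}$ in place of $\theta$. As $\theta2^{1-t}\lambda_{j-t}=2\theta\lambda_j$, adding these inequalities gives
\begin{equation}\label{eq:chain}
G_j(\theta)\ge G_{j-K}(\theta2^{-K})-\theta\lambda_jK\Big(\frac1T+\frac T{2(d-j+1)}\Big).
\end{equation}
We have $\EE N_{j-K}=2^K\lambda_j$, and $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$. By Jensen's inequality,
\[
G_{j-K}(\theta2^{-K})\ge(1-\theta2^{-K})^{2^K\lambda_j}\ge e^{-\theta\lambda_j(1+2^{-K})}\ge e^{-\theta\lambda_j}-\theta\lambda_j2^{-K}.
\]
\end{proof}

The restriction to two levels is essential. A random $j\times j$ matrix over the field $\FF_4$ is singular with probability less than $1/3$. So for any $j\le d$ there are $4^j$ words in $\FF_4^d$ which miss a random pattern on $j$ random coordinates with probability less than $1/3$, and $1/3<e^{-1}$.

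For covering we need the error summed over $j$. Let $\eta_j\ge0$ be the smallest number such that
\begin{equation}\label{eq:eta}
\PP\{N_j>0\}\le(1+\eta_j)\big(1-e^{-\lambda_j}\big)
\end{equation}
for all two-level $n$-point designs. Put $\eta=\sum_{j=0}^d\eta_j$.

\begin{corollary}\label{cor:eta}
Let $4\le n\le2^{d-4}$ and $m=\min\{\log_2n,\sqrt{d-\log_2n}\}$. Then $\eta\le C(\ln m)^2/m$, where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
The bound $\PP\{N_j>0\}\le\min\{1,\lambda_j\}$ gives $\eta_j\le\lambda_j$ if $\lambda_j\le1$, and $\eta_j\le2e^{-\lambda_j}$ if $\lambda_j\ge1$. The $\lambda_j$ form a geometric progression, so $\eta$ is bounded and we may assume that $m$ is large. The same bounds show that the terms with $\lambda_j<1/m$ or $\lambda_j>\ln m$ contribute $O(1/m)$.

There are $O(\ln m)$ other terms. For these, $|j-\log_2n|\le\log_2m$, so that $j\ge m/2$ and $d-j\ge m^2/2$. Apply Theorem~\ref{th:poi} with $\theta=1$, $T=\lfloor m/4\rfloor$ and $K=\lceil\log_2m\rceil$. Since $\lambda/(1-e^{-\lambda})\le1+\lambda$, we get $\eta_j=O((1+\lambda_j)\ln m/m)$. The sum of $1+\lambda_j$ over these terms is $O(\ln m)$.
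\end{proof}

\section{Covering a cube by $n$ cubes}\label{sec:cov}

\subsection{The largest coverage}

\begin{theorem}\label{th:F}
{\rm(a)} Let $n$, $m$ and $C$ be as in Corollary~\ref{cor:eta}. For every $r\in[1/2,1)$,
\[
0\le F^*_d(n,r)-\Pi_d(n,r)\le C\,\frac{(\ln m)^2}m\,\min\{\Pi_d(n,r),\,b^*\}.
\]
{\rm(b)} Fix $r\in(1/2,1)$ and $c<1$. If $n\to\infty$ and $n\le2^{cd}$, then also
\[
\frac{1-F^*_d(n,r)}{1-\Pi_d(n,r)}\to1.
\]
\end{theorem}

Part (b) includes the case where the uncovered proportion is exponentially small in $d$.

\medskip
\begin{proof}
By Theorem~\ref{th:two}, \eqref{eq:F} and \eqref{eq:eta}, we have $F^*_d-\Pi_d\le\sum_jb_j\eta_j(1-e^{-\lambda_j})\le\eta\min\{\Pi_d,b^*\}$. This proves (a).

For (b), we use $F^*_d-\Pi_d\le\sum_jb_j\min\{\eta,e^{-\lambda_j}\}$, where $\eta\to0$. Let $j_0=\lceil\log_2n\rceil$. For $1\le j\le j_0$, the ratio $b_{j-1}/b_j=j(1-p)/((d-j+1)p)$ is bounded by a constant $A$. Hence
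\[
F^*_d-\Pi_d\le b_{j_0}\sum_{t\ge1}A^t\min\{\eta,\exp(-2^{t-1})\}+\eta\,\PP\{J\ge j_0\}.
\]
By dominated convergence, this is $o(\PP\{J\ge j_0\})$. Finally, $1-\Pi_d\ge e^{-1}\PP\{J\ge j_0\}$, because $\lambda_j\le1$ for $j\ge j_0$.
\end{proof}

\subsection{The smallest number of cubes}

For real $z$, put
\begin{equation}\label{eq:y}
y_d(z)=pd+z\sigma+\frac{(1-2p)(z^2-1)}6 .
\end{equation}
Let ${\cal E}$ be a standard exponential r.v. and define
\begin{equation}\label{eq:h}
h(x)=\EE\lfloor x-\log_2{\cal E}\rfloor+\frac12=x+\frac{\gamma_E}{\ln2}+\omega(x).
\end{equation}
The function $\omega$ has period 1, with $|\omega|<1.6\cdot10^{-6}$ and $|\omega'|<2\cdot10^{-5}$; see Section~\ref{sec:per}. In particular, $h$ is increasing.

\begin{theorem}\label{th:n}
Fix $r\in(1/2,1)$ and $\gamma\in(0,1)$, and let $z=\Phi^{-1}(1-\gamma)$. As $d\to\infty$,
\[
\log_2n^*_d(r,\gamma)=h^{-1}(y_d(z))+o(1).
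\]
In particular, for all sufficiently large $d$,
\[
\Big|\frac{n^*_d(r,\gamma)}{e^{-\gamma_E}\,2^{y_d(z)}}-1\Big|<2\cdot10^{-6}.
\]
For any fixed $\ve>0$, Scheme A with $\lceil(1+\ve)n^*_d(r,\gamma)\rceil$ points gives a $(1-\gamma)$-covering with probability tending to~1.
\end{theorem}

\begin{proof}
Let $x=\log_2n=y_d(z)+O(1)$. Then $m\to\infty$ and $b^*=O(1/\sigma)$, so $F^*_d=\Pi_d+o(1/\sigma)$ by Theorem~\ref{th:F}(a). Since $1-e^{-\lambda_j}=\PP\{j\le x-\log_2{\cal E}\}$, we have
\begin{equation}\label{eq:PiK}
\Pi_d(n,r)=\PP\{J\le\lfloor x-\log_2{\cal E}\rfloor\},
\end{equation}
with ${\cal E}$ independent of $J$. Formulas \eqref{eq:edge} and \eqref{eq:quant} of Appendix~A now show that both $\Pi_d(n,r)$ and $F^*_d(n,r)$ are equal to
\begin{equation}\label{eq:loc}
1-\gamma+\frac{\phi(z)}\sigma\big(h(x)-y_d(z)+o(1)\big).
\end{equation}
The function $F^*_d(n,r)$ is non-decreasing in $n$, and $h'$ is close to 1. This gives the first statement, and the second follows from \eqref{eq:h}. For the last statement, \eqref{eq:loc} shows that the expected coverage exceeds $1-\gamma$ by at least a constant multiple of $1/\sigma$, while its standard deviation is exponentially small in $d$.
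\end{proof}

\subsection{Overlaps in an optimal covering}

Good designs need not be random, but their overlaps must be distributed like those of a random design.

\begin{theorem}\label{th:rigid}
Fix $r\in(1/2,1)$ and $\gamma\in(0,1)$. Take two-level $(1-\gamma)$-coverings with $n=(1+o(1))n^*_d(r,\gamma)$ points, and let $j=\log_2n+O(1)$. Then the total variation distance between the law of $N_j$ and the Poisson law with mean $\lambda_j$ tends to~0 as $d\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:F} and \eqref{eq:loc},
\[
\sum_lb_l\big(e^{-\lambda_l}-G_l(1)\big)=F(\ZZ_n,r)-\Pi_d(n,r)\ge-o(1/\sigma).
\]
The positive terms add up to at most $\eta b^*=o(1/\sigma)$, so every term is $o(1/\sigma)$. For each fixed $t\ge0$, the weight $b_{j+t}$ is of order $1/\sigma$. Hence $G_{j+t}(1)=\exp(-2^{-t}\lambda_j)+o(1)$. On the other hand, \eqref{eq:chain} and Theorem~\ref{th:poi} give
\[
G_{j+t}(1)\ge G_j(2^{-t})-o(1)\ge\exp(-2^{-t}\lambda_j)-o(1).
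\]
Therefore $G_j(2^{-t})=\exp(-2^{-t}\lambda_j)+o(1)$.

The means $\lambda_j$ are bounded. Pass to any subsequence along which $\lambda_j\to\lambda$ and $N_j\to N$ in law. Then $\EE(1-\theta)^N=e^{-\theta\lambda}$ for $\theta=1,\frac12,\frac14,\ldots$ If $\EE\binom Ni$ is finite for all $i<s$, then Taylor's formula and monotone convergence give
\[
(-\theta)^{-s}\Big(\EE(1-\theta)^N-\sum_{i<s}(-\theta)^i\,\EE\binom Ni\Big)\to\EE\binom Ns\qquad(\theta\downarrow0).
\]
By induction, $\EE\binom Ns=\lambda^s/s!$ for all $s$. These moments determine the Poisson law.
\end{proof}

\section{Other schemes}\label{sec:other}

\subsection{Regular fractional factorial designs}

{\bf Scheme B.} {\it $n=2^k$, the design is two-level, and the words $c_i$ form a $k$-dimensional affine subspace of $\{-1,1\}^d\cong\FF_2^d$.}

\medskip
This class contains the minimum-aberration designs used in Scheme~3 of \cite{ZN}. Let $F^{\rm reg}_d(k,r)$ be the largest coverage in the class. Let $v_t(D)$ be the probability that $t$ independent uniform random affine equations in $D$ unknowns over $\FF_2$ have a common solution. The properties of $v_t(D)$ used below are proved in Section~\ref{sec:lin}.

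\begin{theorem}\label{th:reg}
{\rm(a)} If $k\to\infty$ and $d-k\to\infty$, then uniformly in $r\in[1/2,1)$,
\[
F^{\rm reg}_d(k,r)=\sum_{j=0}^db_jv_j(k)+o(b^*).
\]
{\rm(b)} Fix $r\in(1/2,1)$ and let $k=pd+O(\sqrt d)$. The smallest $n$ with $F^*_d(n,r)\ge F^{\rm reg}_d(k,r)$ is $(\rho+o(1))2^k$, where $\rho=2^{h^{-1}(1/2)}=0.7940\ldots$
\end{theorem}

The constant $\rho$ differs from $\sqrt2\,e^{-\gamma_E}$ by less than $10^{-6}$.

\medskip
\begin{proof}
(a) For the image of a uniform random linear map $\FF_2^k\to\FF_2^d$, the expected value of $\PP\{N_j>0\}$ is $v_j(k)$. This image lies in a $k$-dimensional subspace, which proves the lower bound.

For the upper bound, take any sequence of regular designs. We show that
\begin{equation}\label{eq:regsum}
\sum_j\big(\PP\{N_j>0\}-v_j(k)\big)_+\to0 .
\end{equation}
By \eqref{eq:vtail} and $\PP\{N_j>0\}\le\min\{1,2^{k-j}\}$, the $j$-th term is at most $2^{-|j-k|}$. So it is enough to treat $j=k+u$ with a fixed integer $u$.

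Each set $B_l$ is either empty or an affine subspace of some dimension $D_l\ge k-l$. When $B_l=\emptyset$, we read $v_t(D_l)$ as 0. Suppose that $D_l=D\ge1$ and write $\pi=\pi_l(B_l)$. The next step leaves $B_l$ unchanged with probability $\pi$, empties it with probability $\pi$, and otherwise lowers its dimension by one. By \eqref{eq:vrec}, the conditional mean of $v_t(D_{l+1})$ is
\[
\pi v_t(D)+(1-2\pi)v_t(D-1)=v_{t+1}(D)+(2^{-D-1}-\pi)\big(2v_t(D-1)-v_t(D)\big).
\]
The last factor lies in $[0,2]$ by \eqref{eq:vmon}. If $D=0$, the conditional mean is exactly $v_{t+1}(0)$. Apply Lemma~\ref{lem:key}(b) with $T\to\infty$ slowly. For $l=k+O(1)$ it gives
\[
\EE v_t(D_{l+1})\le\EE v_{t+1}(D_l)+o(1).
\]

Fix $K>|u|$ and use this inequality $K$ times, starting from $v_0=1$. We get $\PP\{N_j>0\}\le\EE v_K(D_{j-K})+o(1)$. By \eqref{eq:vmon}, $v_K(D)/2^D$ is non-increasing in $D$. Also $D_{j-K}\ge K-u$ whenever $B_{j-K}\ne\emptyset$, and $\EE N_{j-K}=2^{K-u}$. Hence
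\[
\EE v_K(D_{j-K})\le\frac{v_K(K-u)}{2^{K-u}}\,\EE N_{j-K}=v_K(K-u).
\]
By \eqref{eq:vmon} again, the sequence $v_t(t-u)$ is non-increasing in $t$ and so converges. As $v_j(k)=v_j(j-u)$, letting $K\to\infty$ proves \eqref{eq:regsum}.

(b) Let $L$ be an integer-valued r.v., independent of $J$, with $\PP\{L\ge j\}=v_j(k)$ for $j\ge0$. By~(a), $F^{\rm reg}_d(k,r)=\PP\{J\le L\}+o(1/\sigma)$. By \eqref{eq:vtail} and \eqref{eq:vsum}, $\EE(L-k)^2=O(1)$ and $\EE L=k+o(1)$. Apply \eqref{eq:edge} with $y=k$ to this probability and to \eqref{eq:PiK}. For $x=\log_2n=k+O(1)$, we obtain
\[
F^*_d(n,r)-F^{\rm reg}_d(k,r)=\frac1\sigma\,\phi\Big(\frac{k-pd}\sigma\Big)\Big(h(x)-k-\frac12+o(1)\Big).
\]
Since $h(x)-k=h(x-k)$, the result follows.
\end{proof}

\subsection{Explicit non-regular designs}

For moderate $n$, the optimum is attained without randomness. We use quadratic characters, a classical source of almost independent signs; see \cite{AGHP}.

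\medskip\noindent
{\bf Scheme C.} {\it $d$ is an odd prime, $\chi$ is the quadratic character of $\FF_d$, and $f_1,\ldots,f_n$ are distinct monic irreducible polynomials over $\FF_d$ of degree $D\ge2$. The design is two-level with $c_{il}=\chi(f_i(l))$, $l\in\FF_d$.}

\begin{corollary}
If $n\to\infty$ and $D\le d^{1/7}$, then Scheme C has coverage $F^*_d(n,r)-o(b^*)$, uniformly in $r\in[1/2,1)$.
\end{corollary}

\begin{proof}
Weil's bound states that $|\sum_l\chi(f(l))|\le(\deg f-1)\sqrt d$ for every non-constant monic square-free $f$; see \cite[Th.~5.41]{LN}. For $|I|=s$ it gives
\[
a(I)=2^{1-s}\sum_{I'\subseteq I,\ |I'|\ {\rm even}}\ \sum_l\chi\Big(\prod_{i\in I'}f_i(l)\Big)=2^{1-s}d+O(sD\sqrt d).
\]
Put $\xi=D^2\ln d/\sqrt d$ and note that $\log_2n=O(D\ln d)$. For fixed $s$ and $j\le\log_2n+O(1)$, formula \eqref{eq:pi} gives $\PP\{I\subseteq B_j\}=2^{-sj}(1+O(\xi))$.

By the method of moments, $\PP\{N_j=0\}-e^{-\lambda_j}\to0$ when $j=\log_2n+O(1)$. For $j\le\log_2n$, Chebyshev's inequality gives $\PP\{N_j=0\}\le1/\lambda_j+O(\xi)$, and $\xi\log_2n\to0$. For larger $j$ we use $\PP\{N_j=0\}-e^{-\lambda_j}\le\lambda_j$. Hence $\sum_j(\PP\{N_j=0\}-e^{-\lambda_j})_+\to0$. The claim follows from \eqref{eq:F} and Theorem~\ref{th:F}(a).
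\end{proof}

\subsection{Uniform points in a smaller cube}

Fix $r\in(1/2,1)$ and $\delta>0$, and let the centers be independent and uniform in $[-\delta,\delta]^d$, as in \cite[Sect.~4.2]{ZN}. This scheme needs exponentially more cubes than Scheme~A.

To see this, let $H(u)$ be the probability that one coordinate of a center is within $r$ of $u$. For $2r-1<u\le1$ we have $H(u)+H(u-2r)\le1$, and hence $H(u)H(u-2r)\le1/4$. It follows that $\EE[-\log_2H(x_1)]\ge p$. Equality would require $H=1$ for $|u|<2r-1$ and $H=1/2$ for $2r-1<|u|\le1$, which is impossible because $H$ is continuous. The expected coverage is at most $\EE\min\{1,n\prod_lH(x_l)\}$. By the law of large numbers, there is $c>0$ such that this tends to 0 for $n\le2^{(p+c)d}$.

\section{Two related problems}\label{sec:rel}

\subsection{The binary erasure channel}

Suppose that one of $c_1,\ldots,c_n$ is chosen uniformly, and each of its symbols is erased independently with probability $1-p$. Let $M^*(d,\ve)$ be the largest $n$ for which some choice of words allows the index to be recovered with average error probability at most $\ve$. It is known \cite{PPV} that $\log_2M^*(d,\ve)=pd+\sigma\Phi^{-1}(\ve)+O(1)$. We can now identify the last term.

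Let $U$ be uniform on $[0,1]$ and independent of ${\cal E}$. Put
\[
h_1(x)=\EE\lfloor x+\log_2(U/{\cal E})\rfloor+\frac12=x-\frac{1-\gamma_E}{\ln2}+\omega_1(x).
\]
Here $\omega_1$ has period 1, with $|\omega_1|<2\cdot10^{-7}$ and $|\omega_1'|<2\cdot10^{-6}$.

\begin{corollary}
For fixed $p,\ve\in(0,1)$,
\[
\log_2M^*(d,\ve)=h_1^{-1}\big(y_d(\Phi^{-1}(\ve))\big)+o(1),
\]
and this value is attained by codes with independent uniform words.
\end{corollary}

\begin{proof}
Given the set of unerased positions, the best decoder is correct with probability equal to the number of distinct restrictions of the words to this set, divided by $n$. So the success probability is $\sum_jb_j\PP\{N_j>0\}/\lambda_j$. For independent uniform words, its mean is at least $\sum_jb_j(1-e^{-\lambda_j})/\lambda_j$. By \eqref{eq:eta}, no code exceeds this value by more than $\eta b^*$.

Note that $1-(1-e^{-\lambda})/\lambda=\PP\{{\cal E}\le\lambda U\}$. For $x=\log_2n=pd+O(\sqrt d)$, the least error probability is therefore $\PP\{J\le\lfloor x+\log_2(U/{\cal E})\rfloor\}+o(1/\sigma)$. The least error probability is non-decreasing in $n$, since one may discard the worst word. We conclude as in Theorem~\ref{th:n}.
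\end{proof}

\subsection{Cubes of less than half the side length}\label{sec:small}

Let $1/(q+1)<r<1/q$ with an integer $q\ge2$, and let $n$ be a multiple of $q^d$. Let $J'$ be binomial with parameters $d$ and $(q+1)(1-qr)$, and put $\Lambda=nq^{-d}(q/(q+1))^{J'}$. The analogue of \eqref{eq:gap} is
\begin{equation}\label{eq:small}
\EE\big(1-e^{-\Lambda}\big)\le F^*_d(n,r)\le\EE\min\{1,\Lambda\}.
\end{equation}

To prove it, rescale the large cube to $[0,1]^d$, so that the small cubes have side $r$. Put $g=1-qr$ and $\Gamma_s=[sr,sr+g]$ for $s=0,\ldots,q$. The number of coordinates of a uniform point which lie in $\Gamma=\bigcup_s\Gamma_s$ has the law of $J'$. An interval of length $r$ contains at most a fraction $1/(q+1)$ of $\Gamma$ and at most a fraction $1/q$ of $[0,1]\setminus\Gamma$. Conditioning on which coordinates lie in $\Gamma$ gives the upper bound. For the lower bound, note that $q$ intervals of length $r$ cover $[0,1]\setminus\Gamma_s$. So $q^d$ cubes cover $\prod_l([0,1]\setminus\Gamma_{s_l})$. Take $n/q^d$ such families, with all the $s_l$ independent and uniform.

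We expect the lower bound in \eqref{eq:small} to be sharp in the sense of Theorem~\ref{th:n}, but we have not proved this. The step corresponding to \eqref{eq:refl} now keeps a center with probability $q/(q+1)$, and the reflection symmetry is lost.

\section{Appendix A: Several facts about binomial sums and random linear systems}

\subsection{The binomial c.d.f. at a random point}

Fix $p\in(0,1)$. For real $y$ write $u=(y-pd)/\sigma$ and
\[
\Psi_d(y)=\Phi(u)+\frac{1-2p}{6\sigma}(1-u^2)\phi(u).
\]
The Edgeworth expansion for lattice distributions \cite[Sect.~XVI.4]{Feller} states that $\PP\{J\le k\}=\Psi_d(k+\frac12)+o(1/\sigma)$, uniformly over integers $k$. We have $\Psi_d'(y)=\phi(u)/\sigma+O(\sigma^{-2})$ and $\Psi_d''=O(\sigma^{-2})$ uniformly. Let $L$ be integer-valued and independent of $J$, with $\EE(L-y)^2=O(1)$. Taylor's formula gives
\begin{equation}\label{eq:edge}
\PP\{J\le L\}=\Psi_d(y)+\frac{\phi(u)}\sigma\Big(\EE L+\frac12-y\Big)+o(1/\sigma).
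\end{equation}
For fixed $z$, substitution of \eqref{eq:y} gives
\begin{equation}\label{eq:quant}
\Psi_d(y_d(z))=\Phi(z)+O(\sigma^{-2}).
\end{equation}

\subsection{The periodic terms}\label{sec:per}

For an integrable r.v. $W$ with a density, the Fourier series of the fractional part gives
\[
\EE\lfloor x+W\rfloor+\frac12=x+\EE W+\sum_{k\ne0}\frac{e^{2\pi ikx}\,\EE e^{2\pi ikW}}{2\pi ik}.
\]
Put $t_k=2\pi k/\ln2$. For $W=-\log_2{\cal E}$, we have $\EE W=\gamma_E/\ln2$ and $|\EE e^{2\pi ikW}|^2=\pi t_k/\sinh(\pi t_k)$. The modulus is less than $5\cdot10^{-6}$ for $k=\pm1$, and the other moduli add up to less than $10^{-10}$. Adding $\log_2U$ to $W$ lowers the mean by $1/\ln2$ and divides the $k$-th modulus by $(1+t_k^2)^{1/2}>9$. This gives the stated bounds on $\omega$ and $\omega_1$. The same oscillation is familiar from maxima of geometric variables \cite{SR}.

\subsection{Random affine equations over $\FF_2$}\label{sec:lin}

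The first of the equations in $D$ unknowns is $0=0$ with probability $2^{-D-1}$, and $0=1$ with the same probability. Otherwise it eliminates one unknown. Hence
\begin{equation}\label{eq:vrec}
v_{t+1}(D)=2^{-D-1}v_t(D)+(1-2^{-D})v_t(D-1),
\end{equation}
where the last term is absent if $D=0$. The space $\FF_2^D$ is the union of two parallel hyperplanes. Together with \eqref{eq:vrec}, this gives
\begin{equation}\label{eq:vmon}
v_t(D)\le2v_t(D-1),\qquad v_{t+1}(D)\le v_t(D-1)\qquad(D\ge1).
\end{equation}
The linear parts of the equations are independent with probability at least $1-2^{t-D}$, and the mean number of solutions is $2^{D-t}$. Therefore
\begin{equation}\label{eq:vtail}
1-2^{t-D}\le v_t(D)\le2^{D-t}.
\end{equation}

Finally, regard the equations as vectors in $\FF_2^{D+1}$, and let $R_t$ be the rank of the first $t$ of them. The system is solvable unless its span contains the vector representing $0=1$. All non-zero vectors are equally likely to lie in the span, so
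\[
v_t(D)=\frac{\EE(2^{D+1}-2^{R_t})}{2^{D+1}-1}=\frac{\PP\{R_{t+1}>R_t\}}{1-2^{-D-1}}.
\]
The rank almost surely increases exactly $D+1$ times. Hence
\begin{equation}\label{eq:vsum}
\sum_{t\ge0}v_t(D)=\frac{D+1}{1-2^{-D-1}}.
\end{equation}

\section{Appendix B: The main auxiliary result}

\begin{lemma}\label{lem:key}
Let $1\le T\le l\le d-1$ be integers and $\ve=\dfrac1{2T}+\dfrac T{4(d-l)}$.

\noindent{\rm(a)} For any two-level design and any $\theta\in(0,1]$,
\[
\EE\big(2^{-|\tilde B_l|}-\pi_l(\tilde B_l)\big)_+\le\theta\lambda_l\,\ve .
\]
{\rm(b)} For any design of Scheme B, with $D_l=\dim B_l$,
\[
\EE\Big[\big(2^{-D_l-1}-\pi_l(B_l)\big)_+\,1_{[B_l\ne\emptyset]}\Big]\le\lambda_l\,\ve .
\]
\end{lemma}

\begin{proof}
We treat both parts together. In (a) put $s(I)=|I|$. In (b) put $\theta=1$, so that $\tilde B_l=B_l$, and $s(I)=1+\dim I$. We must bound the mean of $(2^{-s(I)}-\pi_l(I))_+$ at $I=\tilde B_l$. The empty set contributes nothing. Neither do one-point sets, for which $\pi_l=1/2$. So we consider only $|I|\ge2$, which is the same as $s(I)\ge2$.

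Put $l_0=l-T$. If $I\subseteq B_l$, then $l\le a(I)\le d$, and \eqref{eq:pi} gives
\[
0\le\pi_{l_0}(I)-\pi_l(I)=\frac{(d-a(I))\,T}{2(d-l)(d-l_0)}\le\frac T{2(d-l)} .
\]
By Markov's inequality, $\PP\{|\tilde B_l|\ge2\}\le\theta\lambda_l/2$. Replacing $\pi_l$ by $\pi_{l_0}$ therefore changes the mean by at most $\theta\lambda_lT/(4(d-l))$.

Now condition on the first $l_0$ steps, but not on the marks. Write $M=|B_{l_0}|$ and $w=\theta2^{-T}$. Let $q_I$ be the conditional probability that $\tilde B_l=I$, and consider only the sets with $q_I>0$. At most $\binom Ms$ of these have $s(I)=s$. In (a) this is clear. In (b) it holds because an affine subspace of dimension $s-1$ is spanned by $s$ of its points.

For such a set, put $y_I=2^s\pi_{l_0}(I)>0$. The event $\tilde B_l=I$ requires all of $I$ to be marked and to survive $T$ more steps. Since $\pi_t(I)$ is non-increasing in $t$,
\[
q_I\le\theta^s\prod_{t=l_0}^{l-1}\pi_t(I)\le w^sy_I^{\,T}.
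\]
For all $y>0$ we have $(1-y)_+\le T^{-1}\ln(1+y^{-T})$. Using $\sum_Iq_I\le1$ and the concavity of $\ln(1+x)$, we obtain
\[
\sum_{s(I)=s}q_I(1-y_I)_+\le\frac1T\ln\Big(1+\sum_{s(I)=s}q_Iy_I^{-T}\Big)\le\frac1T\ln\Big(1+\binom Msw^s\Big)\le\frac{Mw}T .
\]
The last step uses $1+\binom Msw^s\le(1+w)^M$. Multiplying by $2^{-s}$ and summing over $s\ge2$ gives
\[
\sum_{s(I)\ge2}q_I\big(2^{-s(I)}-\pi_{l_0}(I)\big)_+\le\frac{Mw}{2T}.
\]
Finally, $\EE(Mw)=\theta2^{-T}\lambda_{l_0}=\theta\lambda_l$. Adding the two contributions completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. {\em Random Structures \& Algorithms}, 3(3):289--304, 1992.

\bibitem{Feller} W.~Feller. {\em An introduction to probability theory and its applications}, Vol.~II, 2nd edition. Wiley, 1971.

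\bibitem{HT} S.~Hoehner and C.~Th\"ale. Central limit theorem for random partial sphere coverings in high dimensions. arXiv:2604.07711, 2026.

\bibitem{KV} V.~Kostina and S.~Verd\'u. Fixed-length lossy compression in the finite blocklength regime. {\em IEEE Transactions on Information Theory}, 58(6):3309--3338, 2012.

\bibitem{LN} R.~Lidl and H.~Niederreiter. {\em Finite fields}, 2nd edition. Cambridge University Press, 1997.

\bibitem{MY} E.~Martinian and J.~S. Yedidia. Iterative quantization using codes on graphs. In {\em Proceedings of the 41st Allerton Conference on Communication, Control, and Computing}, 2003.

\bibitem{Mul} A.~Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

\bibitem{NZ} J.~Noonan and A.~Zhigljavsky. Efficient quantization and weak covering of high dimensional cubes. arXiv:2005.07938, 2020.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u. Channel coding rate in the finite blocklength regime. {\em IEEE Transactions on Information Theory}, 56(5):2307--2359, 2010.

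\bibitem{PZ} L.~Pronzato and A.~Zhigljavsky. Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507, 2026.

\bibitem{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. {\em Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem{SR} W.~Szpankowski and V.~Rego. Yet another application of a binomial recurrence. Order statistics. {\em Computing}, 43:401--410, 1990.

\bibitem{Tan} V.~Y.~F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573, 2026.

\bibitem{ZN} A.~Zhigljavsky and J.~Noonan. Covering of high-dimensional cubes and quantization. arXiv:2002.06118, 2020.

\end{thebibliography}

\end{document}
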